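# When Does Empirical Kriging Break Down? Sums of Two Squares and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical simple Kriging estimates an isotropic covariance by averaging over all pairs of training sites that lie at exactly the same distance. The resulting matrix can have a negative eigenvalue, and the empirical risk is then unbounded below. We ask how many input sites can be used before this happens. For a Gaussian lattice field with continuous positive spectral density $f$, a training grid of $n$ sites and a square block of $d$ input sites, the answer is of order $n/\sqrt{\log n}$. Under an explicit inequality on $f$, the transition is sharp and occurs at

$$d\sim 2.177\ldots\times\frac{(\min f)^2}{\int f^2}\times\frac{n}{\sqrt{\log n}}.$$

We also find, with exact constants, the operator norm of the estimation error, of order $\sqrt{d/n}\,(\log d)^{1/4}$, and the excess risk of the plug-in rule, of order $d/(n\sqrt{\log d})$. All three formulas involve the Landau–Ramanujan constant.

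## 1 Introduction

Learning a linear predictor from one realization of a dependent process requires a covariance estimate that can be inverted safely. Siviero, Chautru and Clémençon (2022) study this problem for *simple Kriging*. They observe an isotropic Gaussian field on a grid of $n$ sites and pool all pairs at equal distance. The estimate is then used to predict an independent realization from its values at $d$ input sites. This plug-in rule minimizes an empirical risk, provided the estimated matrix $\widehat\Sigma$ is positive definite. Their bound on the matrix error, of order $d\sqrt{\log n/n}$, ensures this for $d=o(\sqrt{n/\log n})$. Their excess risk bound is of order $d^2\sqrt{\log n/n}$. How large can $d$ really be before the empirical risk minimizer ceases to exist?

For time series, the full sample autocovariance matrix is inconsistent (Wu and Pourahmadi 2009), and keeping $d$ lags gives a stochastic error of order $\sqrt{d\log d/n}$ (Xiao and Wu 2012). For Toeplitz matrices with independent coefficients, Meckes (2007) found the order of the norm and Sen and Virág (2013) found its constant. The latter work is the closest to ours in method. In spatial statistics, positivity is usually enforced, by spectral projection (Fioravanti and Jentsch 2026) or by fitting within a class of valid covariances (Wang and Ghosh 2026). We know of no earlier determination of the extreme eigenvalues of the pooled estimator, even in order of magnitude.

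Pooling changes the answer for an arithmetic reason. A circle carries a very irregular number of lattice points, and a block of $d$ sites determines only about $d/\sqrt{\log d}$ distances. As a result, the factor $\sqrt{\log d}$ of the time series theory becomes $(\log d)^{1/4}$. Pooling also spreads the error evenly over frequencies: its variance at a typical frequency $\omega$ is proportional to $\int f^2$ rather than to $f(\omega)^2$. We prove both facts uniformly enough to locate the edge of the spectrum. It follows that the plug-in rule stays consistent until $d$ is of order $n/\sqrt{\log n}$, where its empirical risk stops being bounded below.

Section 2 sets up the problem and introduces two classical constants. Section 3 states the results, Section 4 gives examples and Section 5 lists what remains open. The proofs are in the Appendix.

## 2 Theoretical Background

We write $e(t)=\exp(2\pi it)$ and $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. The distance from $x$ to the nearest integer point is $\|x\|_{\mathbb T}$. The Fourier transform is $\widetilde W(t)=\int W(x)e(-t\cdot x)\,dx$, with a sum in place of the integral for sequences. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$. The notation $a\ll b$ means $a=O(b)$, and "w.h.p." means with probability tending to one.

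### 2.1 Empirical Simple Kriging

**Assumption 1.** *The field $X$ on $\mathbb Z^2$ is centered, stationary and Gaussian, with a fixed isotropic covariance*

$$\operatorname{Cov}(X_x,X_{x+v})=c(|v|)=\int_{\mathbb T^2}e(\omega\cdot v)f(\omega)\,d\omega,$$

*where $f$ is continuous and positive.*

Put $m=\min f$, $M=\max f$ and $F^2=\int f^2=\sum_v c(|v|)^2$. An independent copy $X'$ is observed on $\{0,\dots,N-1\}^2$, with $n=N^2$. If $n_k$ is the number of ordered pairs of training sites at squared distance $k$, the pooled estimator is

$$\widehat c(\sqrt k)=\frac1{n_k}\sum_{|x-y|^2=k}X'_xX'_y .$$

The input sites form the block $D=\{0,\dots,L-1\}^2$, with $d=L^2\le n$. Let $\Sigma$ and $\widehat\Sigma$ have entries $c(|x-y|)$ and $\widehat c(|x-y|)$ for $x,y\in D$, and let $\Delta=\widehat\Sigma-\Sigma$.

At a target site $s$, the empirical risk of the weights $\Lambda$ is

$$\widehat c(0)+\Lambda^\top\widehat\Sigma\Lambda-2\,\widehat{\mathbf c}(s)^\top\Lambda,\qquad \widehat{\mathbf c}(s)=\big(\widehat c(|s-x|)\big)_{x\in D}.$$

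If $\widehat\Sigma$ is positive definite, the unique minimizer is the plug-in vector $\widehat\Sigma^{-1}\widehat{\mathbf c}(s)$. If $\widehat\Sigma$ has a negative eigenvalue, the infimum is $-\infty$.

**Remark 1 (Choice of scale).** Siviero et al. use in-fill language, but their proofs require the eigenvalues of the training covariance matrix $\Sigma_n$ to be bounded uniformly in $n$. No fixed nonzero continuous covariance on the unit square has this property. We therefore take the mesh as the unit of length, so that their Assumption 5 reads $m\le f\le M$. They also truncate $\widehat c$ at a lag of order $N$, which has no effect when $L=o(N)$.

### 2.2 Two Constants

Let $r(k)$ be the number of $v\in\mathbb Z^2$ with $|v|^2=k$, and let $\mathcal S=\{k\ge1:r(k)>0\}$. Landau (1908) proved that

$$|\mathcal S\cap[1,x]|\sim \frac{Kx}{\sqrt{\log x}},\qquad K=0.76422\ldots\tag{1}$$

The second constant is

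$$\kappa=\sup\Big\{\int|\widetilde\phi|^4:\ \phi\in L^2([0,1]^2),\ \|\phi\|_2=1\Big\}=0.4719\ldots$$

By Minkowski's integral inequality, $\kappa$ is the square of its one-dimensional analogue $0.68698\ldots$, which was computed by Garsia, Rodemich and Rumsey (1969) and appears in Sen and Virág (2013).

## 3 Main Results

Set

$$\ell=\log d,\qquad \nu=\frac K\pi\,\frac{d}{n\sqrt\ell},\qquad \rho=2\sqrt{\kappa\nu\ell}=0.677\ldots\times\sqrt{d/n}\;\ell^{1/4}.$$

Except in Corollary 1, limits are taken with

$$d\to\infty,\qquad \rho=O(1).\tag{2}$$

In this regime $\nu\ll1/\ell$ and $L/N\ll\ell^{-1/4}$.

### 3.1 Viewing the Error as a Family of Quadratic Forms

A *window* is a function $W\in C_c^\infty(\mathbb R^2)$ with $W(-x)=\overline{W(x)}$. Write $\xi(v)=\widehat c(|v|)-c(|v|)$ and define

$$Z(W,\omega)=\sum_v W(v/L)e(\omega\cdot v)\xi(v),\qquad S_k=\sum_{|v|^2=k}W(v/L)e(\omega\cdot v).$$

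Both are real. Moreover $Z=X'^\top QX'-\mathbb E[X'^\top QX']$, where $Q_{xy}=S_k/n_k$ for $k=|x-y|^2$.

**Three kinds of frequencies.** Let $\mathfrak M(A)$ be the set of $\omega\in\mathbb R^2$ such that $\|q\omega\|_{\mathbb T}\le\ell^A/L$ for some integer $1\le q\le\ell^A$.

- Call $\omega$ *major* if $\omega\in\mathfrak M(500)$.
- For non-major $\omega$, set $j(\omega)=2$ if $\|p\cdot\omega\|_{\mathbb T}\le\ell^{500}/L$ for some $p\in\mathbb Z^2$ with $0<|p|\le\ell^{500}$.
- For all remaining $\omega$, set $j(\omega)=1$.

A grid of mesh comparable to $1/L$ in $\mathbb T^2$ contains $\ell^{O(1)}$ major frequencies and at most $d^{1/j+o(1)}$ frequencies of type $j$. The frequencies not of type 1 have measure at most $\ell^{O(1)}/L$.

**Proposition 1.** *Suppose that Assumption 1 and (2) hold, and fix a window $W$. Uniformly over non-major $\omega$, with $j=j(\omega)$:*

*(i) $\operatorname{Var}Z(W,\omega)\le(2jF^2\|W\|_2^2+o(1))\nu$, with equality if $j=1$.*

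*(ii) $\|Q\|_{op}\le(j\|W\|_1+o(1))\nu$. If $\widetilde W\ge0$, then $\lambda_{\min}(Q)\ge-(\frac j4\|W\|_1+o(1))\nu$.*

*(iii) $Q=Q'+Q''$ for symmetric matrices with $\|Q'\|_{HS}^2=o(\nu)$ and $\|Q''\|_{op}=o(\nu)$.*

The proof sorts pairs of lattice points on a circle according to the rational isometry relating them. Isometries with large denominators cancel by a bilinear estimate, and at most $j$ of the others contribute.

### 3.2 Extreme Eigenvalues and Positive Definiteness

**Theorem 1.** *Suppose that Assumption 1 and (2) hold.*

*(i) There is a constant $C$ such that, for each $\varepsilon>0$, w.h.p. both $\lambda_{\max}(\Delta)$ and $-\lambda_{\min}(\Delta)$ lie in $[(1-\varepsilon)F\rho,\ C\rho]$, and $\lambda_{\min}(\widehat\Sigma)\le m-F\rho+\varepsilon$.*

*(ii) If $\limsup\rho<4\kappa F/M$, then*

$$\lambda_{\min}(\Delta)=-(1+o_{\mathbb P}(1))F\rho,\qquad \lambda_{\min}(\widehat\Sigma)=m-F\rho+o_{\mathbb P}(1).$$

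*(iii) If $\limsup\rho<\kappa F/M$, then $\|\Delta\|_{op}=(1+o_{\mathbb P}(1))F\rho$.*

Solving $F\rho=m$ leads to the critical size. Define

$$d_n^*=\frac{\pi}{4\kappa K}\,\frac{m^2}{F^2}\,\frac{n}{\sqrt{\log n}},\qquad \theta_f=\min\Big\{1,\Big(\frac{4\kappa F^2}{mM}\Big)^2\Big\}.$$

**Corollary 1.** *Suppose that Assumption 1 holds, and let $n\to\infty$ with $d\le n$.*

*(i) If $\limsup d/d_n^*<\theta_f$, then $\widehat\Sigma$ is positive definite w.h.p.*

*(ii) If $\liminf d/d_n^*>1$, then w.h.p. $\widehat\Sigma$ has a negative eigenvalue, so the empirical risk has no minimizer.*

*Thus the threshold is always of order $n/\sqrt{\log n}$. It is sharp, and equal to $d_n^*$, whenever*

$$mM\le4\kappa F^2=1.887\ldots\times F^2.\tag{3}$$

**Remark 2 (On condition (3)).** At the critical size, a few eigenvalues of $Q$ are of order $1/\log n$. Their exponential tails could compete with the Gaussian tail produced by all the others. Condition (3) and the factor $1/4$ in Proposition 1(ii) rule this out at the lower edge.

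### 3.3 Exact Excess Risk

For $D_0\subset D$ and $s\in D$, let $\mathcal E(s,D_0)$ be the mean squared error, given $X'$, of the plug-in predictor of $X_s$ from the sites $D_0$, minus that of the optimal predictor.

**Theorem 2.** *Suppose that Assumption 1 holds, that $d\to\infty$ and that $\limsup d/d_n^*<\theta_f$.*

*(i) Simultaneously over all input sets,*

$$\max_{\emptyset\ne D_0\subset D}\ \frac1d\sum_{s\in D}\mathcal E(s,D_0)=O_{\mathbb P}\Big(\frac{d}{n\sqrt{\log d}}\Big).$$

*(ii) When each site is predicted from the rest of the block,*

$$\frac1d\sum_{s\in D}\mathcal E(s,D\setminus\{s\})=(1+o_{\mathbb P}(1))\,\frac{2K}{\pi}\,\frac{\int f^2\int f^{-3}}{(\int f^{-1})^2}\,\frac{d}{n\sqrt{\log d}}.$$

In particular, under (3) the excess risk is still $O_{\mathbb P}(1/\log n)$ at $d=0.99\,d_n^*$, while at $d=1.01\,d_n^*$ there is w.h.p. no empirical risk minimizer.

## 4 Illustrative Examples

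**Pure nugget effect.** If $f\equiv1$, condition (3) holds. The threshold is $2.177\ldots\times n/\sqrt{\log n}$, and the excess risk in Theorem 2(ii) is $0.486\ldots\times d/(n\sqrt{\log d})$.

**Nearest-neighbour correlation.** Let $c(0)=1$, $c(1)=a\in[0,1/4)$, and $c=0$ at all other lags. Then $m=1-4a$, $M=1+4a$ and $F^2=1+4a^2$. Condition (3) holds, and the previous threshold is multiplied by $(1-4a)^2/(1+4a^2)$.

**Long correlation length.** Let $c(h)=c_0(h/\theta)$, where $c_0$ is a continuous compactly supported planar covariance, and suppose $f>0$. As $\theta\to\infty$, Riemann sums show that $M/F^2$ stays bounded, while $m\le c(0)-c(1)\to0$. Hence (3) holds for every sufficiently large $\theta$.

Our error terms decay very slowly, so these constants should not be read as accurate predictions for small grids.

## 5 Conclusion

The density of sums of two squares determines how many input sites the pooled Kriging rule can use, and how accurate it is. The results are asymptotic and concern input sites in a block of the lattice. Three questions remain open: the threshold constant when (3) fails, the risk of the plug-in formula once $\widehat\Sigma$ is indefinite, and the case of input sites off the lattice.

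---

Appendix A contains the arithmetic estimates. Appendix B proves the results of Section 3.

## A Auxiliary Results

Identify $\mathbb Z^2$ with $\mathcal O=\mathbb Z[i]$. Juxtaposition denotes the complex product and a dot the Euclidean inner product. Put $\bar g=K/(\pi\sqrt\ell)$, so that $\nu=\bar gd/n$. For $v\ne0$ put

$$g(v)=\frac1{r(|v|^2)}=\frac14\prod_{p\equiv1\ (4)}\frac1{1+\operatorname{ord}_p|v|^2}.$$

The term $v=0$ contributes $O(1)$ to the arithmetic sums below and is omitted from them.

### A.1 Classical Estimates

**(E1)** For $s\in\{-1,\frac12\}$, the standard bound for multiplicative functions (Hall and Tenenbaum 1988, Chapter 0) gives

$$\sum_{k\in\mathcal S,\,k\le x}r(k)^s\ll x(\log x)^{2^{s-1}-1}.$$

**(E2)** (Vinogradov; see Iwaniec and Kowalski 2004, Chapter 13.) If $|t-a/q|\le q^{-2}$ with $(a,q)=1$, and $|x_u|,|y_v|\le1$, then for sums over rational integers

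$$\sum_{|u|\le U,\,|v|\le V}x_uy_v\,e(tuv)\ll UV\Big(\frac1U+\frac1V+\frac1q+\frac q{UV}\Big)^{1/2}(\log 2q)^{1/2}.$$

**(E3)** (Siegel–Walfisz theorem in $\mathcal O$; Mitsui 1956.) Let $\Lambda_{\mathcal O}$, $\mu$ and $\varphi$ be the von Mangoldt, Möbius and Euler functions of $\mathcal O$. Fix $A$. Suppose that $1\le q\le(\log Y)^A$ is an integer, that $z$ is invertible modulo $q$, and that $H$ is supported in a fixed disc with $\|H\|_{C^1}\le(\log Y)^A$. Then

$$\sum_{\varpi\equiv z\ (q)}\Lambda_{\mathcal O}(\varpi)H(\varpi/Y)=\frac{4Y^2}{\pi\varphi(q)}\int H+O\big(Y^2(\log Y)^{-A}\big).$$

In particular $\sum_{|\varpi|\le Y}\Lambda_{\mathcal O}(\varpi)\ll Y^2$.

### A.2 Bilinear and Linear Sums

Let $\psi:\mathbb Z\to[0,1]$ be a fixed periodic function, and put $g_\psi(v)=\psi(|v|^2)g(v)$.

**Lemma 1.** *Let $w=g_\psi$ or $w\equiv1$. Let $H(x,x')$ be smooth with bounded derivatives and vanish for $|x|>C$. Let $L\ell^{-10}\le Y\le L$, $\beta_0\in\mathcal O\setminus\{0\}$ and $|x_\alpha|,|y_\beta|\le1$. For a real bilinear form $T$ on $\mathbb R^2\times\mathbb R^2$,*

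$$\sum_{|\alpha|,|\beta|>\ell^{10}}x_\alpha y_\beta\,w(\beta_0\alpha\beta)\,H\Big(\frac{\alpha\beta}Y,\frac{\alpha\bar\beta}Y\Big)e(T(\alpha,\beta))\ll Y^2\ell^{-2},$$

*unless some integer $1\le q\le\ell^{40}$ satisfies $\|qt\|_{\mathbb T}\le\ell^{42}/Y$ for all four coefficients $t$ of $T$.*

*Proof.* Split the sum into $O(\ell^2)$ blocks $U<|\alpha|\le2U$, $V<|\beta|\le2V$, with $U,V\ge\ell^{10}$ and $UV\ll Y$. It suffices to bound each block by $O(Y^2\ell^{-4})$. This is trivial if $UV\le Y\ell^{-2}$, so assume the contrary.

We first separate the variables. If the $\tau_p$ are independent and uniform on $[0,1]$, then

$$4g(v)=\mathbb E\prod_{p\equiv1\ (4)}\tau_p^{\operatorname{ord}_p|v|^2}.$$

This is an average of completely multiplicative functions bounded by one. The factor $\psi$ is constant once $\alpha$ and $\beta$ are restricted to residue classes. The function $(x,y)\mapsto H(UVxy/Y,UVx\bar y/Y)$, multiplied by a smooth cutoff equal to one on $|x|,|y|\le2$, has a Fourier transform bounded in $L^1$. Thus $w$ and $H$ can be absorbed into the coefficients at bounded cost.

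For each coefficient $t$, Dirichlet's theorem gives a reduced fraction $a/q_t$ with $q_t\le UV\ell^{-10}$ and $|q_tt-a|\le\ell^{10}/(UV)\le\ell^{12}/Y$. If all $q_t\le\ell^{10}$, their product is an integer $q$ as in the statement. Otherwise choose $t$ with $q_t>\ell^{10}$ and freeze the two coordinates that $t$ does not multiply. Then (E2) bounds the block by $O(U^2V^2\ell^{-9/2})$. ∎

For $V\in C_c^\infty(\mathbb R^2)$ and $0<|\beta|\le\ell^{10}$, define

$$I_\beta(\vartheta)=\sum_{v\in\beta\mathcal O}g_\psi(v)V(v/L)e(\vartheta\cdot v).$$

**Lemma 2.** *The following hold uniformly in $\beta$ and $\vartheta$.*

*(i) If $\vartheta\notin\mathfrak M(70)$, then $I_\beta(\vartheta)\ll d|\beta|^{-2}\ell^{-1}\log\ell$. This is also uniform over bounded subsets of $C_c^\infty$.*

*(ii) If $\psi\equiv1$, then $I_1(0)=(\int V+o(1))\bar gd$. If moreover $\widetilde V\ge0$, then $I_1(\vartheta)\ge-(\frac14\|V\|_1+o(1))\bar gd$.*

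*(iii) $|I_\beta(\vartheta)|\le(\|V\|_1+o(1))\bar gd/|\beta|^2$.*

*Proof.* We insert a logarithm, as in Montgomery and Vaughan (1977). Let $Y=L/|\beta|$. We have $\log|z|^2=\frac14\sum_{\varpi\alpha=z}\Lambda_{\mathcal O}(\varpi)$ and $\sum_{0<|z|\ll Y}|\log(|z|/Y)|\ll Y^2$. Hence

$$I_\beta(\vartheta)\log Y^2=\frac14\sum_{\varpi,\alpha}\Lambda_{\mathcal O}(\varpi)\,g_\psi(\beta\varpi\alpha)V(\beta\varpi\alpha/L)\,e(\vartheta\cdot\beta\varpi\alpha)+O(Y^2).\tag{4}$$

(i) Terms with $|\varpi|\le\ell^{10}$ or $|\alpha|\le\ell^{10}$ contribute $O(Y^2\log\ell)$. Since $\Lambda_{\mathcal O}\ll\ell$, Lemma 1 bounds the rest by $O(Y^2/\ell)$, outside its exceptional case. In that case $q\,\vartheta\cdot\beta$ and $q\,\vartheta\cdot i\beta$ are within $\ell^{52}/L$ of integers. This gives $\|q|\beta|^2\vartheta\|_{\mathbb T}\ll\ell^{62}/L$, so $\vartheta\in\mathfrak M(70)$.

(ii) By (i), we may assume $\vartheta=a/q+\eta$ with $a\in\mathbb Z^2$, $q\le\ell^{70}$ and $|\eta|\le\ell^{70}/L$. Put $Y_0=L\exp(-\ell^{1/4})$. The terms of (4) with $|\alpha|>Y_0$ contribute $O(d\ell^{1/4})$.

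For $|\alpha|\le Y_0$, we have $g(\varpi\alpha)=g(\alpha)/2$ whenever $|\varpi|^2$ is an odd prime not dividing $|\alpha|^2$. The other $\varpi$ have total $\Lambda_{\mathcal O}$-mass $O(\ell^2L/|\alpha|)$, which is negligible. Apply (E3) at scale $L/|\alpha|$, with $A$ large, to obtain

$$\ell\,I_1(\vartheta)=\frac d{2\pi}\,\widetilde V(-L\eta)\sum_{0<|\alpha|\le Y_0}\frac{g(\alpha)}{|\alpha|^2}\,\chi(\alpha)+O(d\ell^{1/4}).$$

Here $\chi(\alpha)$ is the average of the character $z\mapsto e(a\cdot\alpha z/q)$ over invertible $z$ modulo $q$. This Ramanujan sum equals $\mu(\mathfrak c_\alpha)/\varphi(\mathfrak c_\alpha)$, where $\mathfrak c_\alpha$ is the largest ideal in the kernel of the character. By (1), the weights $g(\alpha)/|\alpha|^2$ sum to $(2K+o(1))\sqrt\ell$. For $\vartheta=0$ we have $\chi\equiv1$, and the first claim follows.

Every prime ideal other than $(1+i)$ has norm at least 5. So $\chi(\alpha)\ge-1/4$, except when $\mathfrak c_\alpha=(1+i)$, where $\chi(\alpha)=-1$. For such an $\alpha$, the multiples $(1+i)^t\alpha$, $t\ge1$, have $\chi=1$, and their weights add up to the weight of $\alpha$. All such $\alpha$ have the same valuation at $1+i$, so these multiples are distinct. The cutoff removes at most $2/Y_0^2$ of this weight for each $\alpha$, hence $O(1)$ in total. The weighted mean of $\chi$ is therefore at least $-1/4-o(1)$. Since $0\le\widetilde V\le\|V\|_1$, the second claim follows.

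(iii) Use $g(\alpha\beta)\le g(\alpha)$. Then apply the first claim of (ii), at scale $L/|\beta|$, to smooth majorants of the rotations of $|V|$. By compactness, finitely many majorants suffice for any given accuracy. ∎

### A.3 Pairs of Points on a Circle

The rational orthogonal maps are the rotations $v\mapsto\epsilon\bar\beta v/\beta$ and the reflections $v\mapsto\epsilon\beta\bar v/\bar\beta$. Here $\epsilon$ is a unit, and $\beta=\beta_R$ is coprime to $\bar\beta$ and fixed among its associates. Each $\beta$ gives eight maps $R$. For $v\in\mathcal O$, we have $Rv\in\mathcal O$ exactly when $\beta_R\mid v$. Either $|\beta_R|=1$ or $|\beta_R|^2\ge5$. Call $R$ *small* if $|\beta_R|\le\ell^{10}$.

**Lemma 3.** *Let $w$ and $H$ be as in Lemma 1. For non-major $\omega$ and any $\omega'\in\mathbb R^2$,*

$$\sum_{|v|=|v'|}w(v)H\Big(\frac vL,\frac{v'}L\Big)e(\omega\cdot v-\omega'\cdot v')=\sum_{R\text{ small}}\ \sum_{v\in\beta_R\mathcal O}w(v)H\Big(\frac vL,\frac{Rv}L\Big)e(\vartheta_R\cdot v)+O(d\ell^{-2}),$$

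*where $\vartheta_R=\omega-R^\top\omega'$. Call a small $R$ resonant if $\vartheta_R\in\mathfrak M(70)$. At most $j(\omega)$ maps are resonant. If $w=g_\psi$, the other small maps contribute $o(\bar gd)$ in total.*

*Proof.* Each pair $(v,v')$ is related by exactly one rotation and one reflection. A given rotation and a given reflection agree only on a line, so only $O(\ell^{40}L)$ pairs are counted twice on the right.

Using its rotation, write each pair uniquely as $v=\alpha\beta$, $v'=\epsilon\alpha\bar\beta$. Its reflection is $z\mapsto\epsilon\alpha\bar z/\bar\alpha$. The pairs not counted on the right are thus those with $|\beta|>\ell^{10}$ and $|\alpha/\gcd(\alpha,\bar\alpha)|>\ell^{10}$. These are separate conditions on $\alpha$ and $\beta$, so Lemma 1 applies with $Y=L$ and

$$T(\alpha,\beta)=\omega\cdot\alpha\beta-\omega'\cdot\epsilon\alpha\bar\beta .$$

Since $T(\alpha,1)+T(-i\alpha,i)=2\omega\cdot\alpha$, its exceptional case would make $\omega$ major. This proves the formula.

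The matrix $|\beta_R|^2R$ is integral, so a resonant $R$ satisfies $R\omega-\omega'\in\mathfrak M(91)$. Two distinct resonant maps give $(R-R')\omega\in\mathfrak M(183)$. Hence $\|J\omega\|_{\mathbb T}\ll\ell^{223}/L$ for an integral matrix $J\ne0$, proportional to $R-R'$, with entries $O(\ell^{223})$. A nonzero row of $J$ shows that $j(\omega)=2$. If $R$ and $R'$ had the same orientation, $J$ would be invertible, and multiplying by its adjugate would make $\omega$ major. So there cannot be three resonant maps.

Finally, Lemma 2(i) bounds the non-resonant contribution by $O(d\ell^{-1}\log^2\ell)=o(\bar gd)$. ∎

## B Technical Proofs

For $k\ll d$ we have $n_k=n\,r(k)(1-O(L/N))$. Let $a$ be a real or Hermitian sequence supported in $|v|\ll L$. By Cauchy–Schwarz on each circle, and by summing along rows, the matrix $Q$ of the form $\sum_v a(v)\xi(v)$ satisfies

$$\|Q\|_{HS}^2\ll\|a\|_2^2/n,\qquad\|Q\|_{op}\ll\|a\|_1/n.\tag{5}$$

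Write $X'=\Sigma_n^{1/2}\zeta$ with $\zeta$ standard Gaussian, and $A=\Sigma_n^{1/2}Q\Sigma_n^{1/2}$. The form equals $\zeta^\top A\zeta-\operatorname{Tr}A$. Its variance is $2\|A\|_{HS}^2\le2M^2\|Q\|_{HS}^2$.

### B.1 Proof of Proposition 1

Put $b(v)=g(v)S_{|v|^2}$.

**Step 1: Energy.** Apply Lemma 3 with $\omega'=\omega$ and $H(x,x')=W(x)\overline{W(x')}$. The identity map is resonant. By Cauchy–Schwarz, its term dominates that of any other map. Thus

$$\sum_v\psi(|v|^2)b(v)^2\le j\sum_vg_\psi(v)|W(v/L)|^2+o(\bar gd),\tag{6}$$

with equality if $j=1$. By Lemma 2(ii),

$$\|b\|_2^2\le(j\|W\|_2^2+o(1))\bar gd,\quad\text{with equality if }j=1.\tag{7}$$

Taking $w\equiv1$ instead, and bounding each term trivially, gives $\sum_kS_k^2\ll d\log\ell$. Hölder's inequality and (E1) now yield

$$\|b\|_1=\sum_k|S_k|\le\Big(\sum_{k\ll d}r(k)^{1/2}\Big)^{1/2}\Big(\sum_kS_k^2\Big)^{1/4}\|b\|_2^{1/2}\ll d\,\ell^{-0.27}.\tag{8}$$

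**Step 2: Assertions (ii) and (iii).** Let $Q_0$ have entries $b(x-y)/n$. Then $\|Q-Q_0\|_{HS}^2=o(\nu)$, and (8) gives

$$\|Q-Q_0\|_{op}\ll\ell^{-1/4}\|b\|_1/n=o(\nu).$$

So it suffices to treat $Q_0$, whose spectrum lies between the extrema of $\widetilde b/n$. Lemma 3 with $H(x,x')=W(x)$ gives

$$\widetilde b(\omega')=\sum_{R\text{ small}}I_{\beta_R}(\omega-R^\top\omega')+o(\bar gd),$$

where $V=W$ and $\psi\equiv1$. At most $j$ terms are resonant. Apply Lemma 2(iii) to them to bound the norm. For the lower bound, use Lemma 2(ii) when $|\beta_R|=1$ and Lemma 2(iii) when $|\beta_R|^2\ge5$. This proves (ii).

Fix $B$, and let $b'$ be the sequence whose transform is the part of this sum with $|\beta_R|\le B$. It is real and even, and $|b'|\ll_Bg$. By (E1), $\|b'\|_2^2\ll_Bd\ell^{-3/4}=o(\bar gd)$. By Lemma 2(iii),

$$\|\widetilde b-\widetilde{b'}\|_\infty\le(2\|W\|_1B^{-2}+o(1))\bar gd.$$

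Letting $B\to\infty$ slowly proves (iii).

**Step 3: Shifted correlations.** We show that, for fixed $h\in\mathbb Z^2\setminus\{0\}$,

$$\sum_v|b(v)b(v+h)|=o(\bar gd).\tag{9}$$

The idea is that $b^2$ concentrates on points with few small prime factors, whereas their translates have the usual number.

If $t$ is a product of primes $p\equiv1\pmod 4$, then $tk\in\mathcal S$ if and only if $k\in\mathcal S$. By (1), the valuations at such primes of a uniform $k\in\mathcal S\cap[1,x]$ therefore converge in law, as $x\to\infty$, to independent variables with $\mathbf P(\operatorname{ord}_pk\ge a)=p^{-a}$. If a set $E$ is determined by finitely many conditions $\operatorname{ord}_pk\ge a$, it is periodic, and (6) gives

$$\sum_{|v|^2\in E}b(v)^2\le(C\,\mathbf P(E)+o(1))\,\bar gd,\tag{10}$$

with $C$ depending only on $W$.

Choose a finite set $\mathcal P$ of primes $p\equiv1\pmod4$, not dividing $|h|^2$, with $s=\sum_{p\in\mathcal P}1/p$ large. Let $\Omega(v)$ count the prime ideals above $\mathcal P$ that divide $v$, and put $\mathcal A=\{v:\Omega(v)\le3s/2\}$. We claim that

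$$\sum_{v\notin\mathcal A}b(v)^2+\sum_{v+h\in\mathcal A}b(v)^2\le(O(1/s)+o(1))\,\bar gd.\tag{11}$$

Splitting the sum in (9) according to whether $v+h\in\mathcal A$, Cauchy–Schwarz then bounds it by $(O(s^{-1/2})+o(1))\bar gd$. This proves (9).

For the first sum in (11), note that $\Omega(v)\le\sum_{p\in\mathcal P}\min(2,\operatorname{ord}_p|v|^2)$. Under $\mathbf P$ the right side has mean $s+O(1)$ and variance $O(s)$. Chebyshev's inequality and (10) give the bound.

For the second sum, let $P=\prod_{p\in\mathcal P}p$ and

$$\mathcal G=\{u\in\mathcal O/P:\ u\bar u=1\}\cong\prod_{p\in\mathcal P}\mathbb F_p^\times .$$

Each $u\in\mathcal G$ has the form $\bar z/z$. By (E3), it equals $\bar\varpi/\varpi$ modulo $P$ for a set of primes $\varpi$ of prime norm with $\sum|\varpi|^{-2}=\infty$. For each $u$ choose a finite set of these norms with large reciprocal sum, the sets being disjoint and avoiding $2$ and $\mathcal P$. Given any $J$, we can thus arrange that, with $\mathbf P$-probability $1-O(1/s)$:

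1. $k$ has valuation exactly one at $J$ or more primes of each chosen set;
2. $\sum_{p\in\mathcal P,\,p\mid k}1/p\le s/8$.

The second condition follows from Markov's inequality. By (10), the other $k$ may be discarded.

Fix a remaining $k$, and let $v$ be uniform on the circle $|v|^2=k$. For each prime in condition 1, replace the corresponding Gaussian prime factor of $v$ by its conjugate with probability $1/2$, independently. This preserves the law of $v$ and multiplies $v$ modulo $P$ by a random element of $\mathcal G$. A nontrivial character $\chi$ of this element has mean at most $\min_u|(1+\chi(u))/2|^J$ in modulus. So for large $J$ the element is within $1/s$ of uniform in total variation.

For $u$ uniform on $\mathcal G$, the contributions of the different $p\in\mathcal P$ to $\Omega(uv+h)$ are independent and lie in $[0,2]$. Each $p\nmid k$ contributes $2/(p-1)$ on average. The total contribution of these primes has mean at least $7s/4$ and variance $O(s)$. Hence only a fraction $O(1/s)$ of the circle satisfies $v+h\in\mathcal A$. Since $b$ is constant on circles, (11) follows.

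**Step 4: Assertion (i).** We have $\operatorname{Var}Z=2\operatorname{Tr}[(Q_0\Sigma_n)^2]+o(\nu)$. Replacing $f$ by an even trigonometric polynomial within $\varepsilon$ in supremum norm changes this by $O(\varepsilon\nu)$. If its coefficients are $p_h$, the trace becomes

$$\frac1n\sum_{h,h'}p_hp_{h'}\sum_vb(v)b(v+h+h')+o(\nu)=\frac{\|b\|_2^2}n\sum_hp_h^2+o(\nu),$$

by (9). Use (7) and let $\varepsilon\to0$. ∎

### B.2 Proof of Theorem 1: Upper Bounds

**Step 1: Tails.** With probability at least $1-2e^{-y}$, we have $|Z|\le2\|A\|_{HS}\sqrt y+2\|A\|_{op}y$ (see Boucheron et al. 2013, Chapter 2). Fix a window and a frequency grid of mesh comparable to $1/L$.

- At major frequencies, use (5) and $y=\ell^{1/4}$. Since $d/n\ll\rho^2\ell^{-1/2}$, w.h.p. $Z=o(\rho)$ at all of them.
- At the other frequencies, use Proposition 1 and $y=2\ell$. Then w.h.p. $Z\ll\rho$ at all of them.

Let $W_0$ be a real window equal to one on $[-2,2]^2$, and put $Z_0=Z(W_0,\cdot)$. This is a trigonometric polynomial of degree $O(L)$. Bernstein's inequality therefore extends the bound from a grid to the torus, and

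$$\|\Delta\|_{op}\le\|Z_0\|_\infty\le C\rho\quad\text{w.h.p.}\tag{12}$$

For the constant we need a finer estimate. If $\lambda_i$ are the eigenvalues of $A$, then $\log\mathbb Ee^{tZ}=\sum_i\Psi(t\lambda_i)$, where $\Psi(y)=-y-\frac12\log(1-2y)$. The ratio $\Psi(y)/y^2$ tends to one at zero and is bounded on $(-\infty,\frac12-\delta]$ for each $\delta>0$. At non-major frequencies, Proposition 1(iii) and Weyl's inequality give $\sum_{|\lambda_i|>\varepsilon\nu}\lambda_i^2=o(\nu)$ for every $\varepsilon>0$. Consequently

$$\log\mathbb Ee^{tZ}=\tfrac12t^2(\operatorname{Var}Z+o(\nu))\quad\text{if }|t|\ll1/\nu\text{ and }\max_it\lambda_i\le\tfrac12-\delta.\tag{13}$$

Fix $s\in(1,2)$. For $\phi\in L^2((0,s)^2)$ put $W_\phi(x)=\int\phi(y+x)\overline{\phi(y)}\,dy$. If $\|\phi\|_2=1$, then

$$\widetilde W_\phi\ge0,\qquad\|W_\phi\|_1\le s^2,\qquad\|W_\phi\|_2^2\le\kappa s^2 .$$

Take such a $\phi$ in $C_c^\infty$, and put $t=-\rho/(2jF\kappa\nu)$. Proposition 1(ii) gives $\max_it\lambda_i\le s^2\rho M/(8\kappa F)+o(1)$. Under the hypothesis of Theorem 1(ii), this stays below $1/2$ when $s$ is close to one. Chernoff's bound, (13) and Proposition 1(i) then give

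$$\mathbb P\big(-Z(W_\phi,\omega)>s^2F\rho\big)\le d^{-s^2/j+o(1)}.$$

The grid $\mathcal F=L^{-1}\mathbb Z^2/\mathbb Z^2$ has at most $d^{1/j+o(1)}$ points of type $j$. Hence

$$\max_{\omega\in\mathcal F}\big(-Z(W_\phi,\omega)\big)\le s^2F\rho\quad\text{w.h.p.}\tag{14}$$

With the opposite sign of $t$, the bound on $\max_it\lambda_i$ is four times larger. So (14) holds for $+Z$ under the hypothesis of Theorem 1(iii).

**Step 2: Localization in frequency.** The reduction to frequency-localized vectors follows the idea of Sen and Virág (2013). The identity

$$Z(W_\phi,\omega)=\int|\widetilde\phi(t)|^2Z_0(\omega+t/L)\,dt$$

shows that $\phi\mapsto Z(W_\phi,\omega)$ is a Hermitian form on $L^2((0,s)^2)$ of norm at most $\|Z_0\|_\infty$.

Fix $\chi\in C_c^\infty((0,s-1)^2)$ with $\|\chi\|_2=1$. For a unit vector $u\in\mathbb C^D$, put

$$\phi_\omega(x)=\sum_{y\in D}u_y\,e(-\omega\cdot y)\,\chi(x-y/L).$$

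Orthogonality of characters gives

$$u^*\Delta u=\int_{\mathbb T^2}Z(W_{\phi_\omega},\omega)\,d\omega,\qquad\int\|\phi_\omega\|_2^2\,d\omega=1,\qquad\int\|\nabla\phi_\omega\|_2^2\,d\omega=\|\nabla\chi\|_2^2 .$$

Given $\eta>0$, let $\Pi$ project onto the Dirichlet eigenfunctions of $(0,s)^2$ with eigenvalue at most $\|\nabla\chi\|_2^2/\eta^2$. Then $\int\|\phi_\omega-\Pi\phi_\omega\|_2^2\,d\omega\le\eta^2$. Replacing $\phi_\omega$ by $\Pi\phi_\omega$ therefore costs at most $2\eta\|Z_0\|_\infty$.

Shifting $\omega$ by $t/L$ has the same effect on $Z(W_\phi,\omega)$ as multiplying $\phi(x)$ by $e(t\cdot x)$. The unit vectors in the range of $\Pi$, modulated in this way with $t\in[0,1]^2$, form a compact set. Choose a finite $\eta$-net $\mathcal N$ for it, consisting of unit functions in $C_c^\infty((0,s)^2)$. This net depends on neither $u$ nor $L$, and

$$\pm u^*\Delta u\le\max_{\phi\in\mathcal N,\ \omega\in\mathcal F}\big(\pm Z(W_\phi,\omega)\big)_++4\eta\|Z_0\|_\infty .$$

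Apply (12) and (14), then let $\eta\to0$ and $s\to1$. This gives the upper bounds on $-\lambda_{\min}(\Delta)$ in (ii) and on $\|\Delta\|_{op}$ in (iii). Also, $\lambda_{\min}(\widehat\Sigma)\ge m+\lambda_{\min}(\Delta)$.

### B.3 Proof of Theorem 1: Lower Bounds

Choose a unit function $\phi\in C_c^\infty((0,1)^2)$ with $\|W_\phi\|_2^2$ close to $\kappa$. Put $Z_\omega=Z(W_\phi,\omega)$ and $\sigma^2=2F^2\|W_\phi\|_2^2\nu$. Fix a nonempty open set $O\subset\mathbb T^2$ and $\gamma\in(0,1)$, and let $x=\gamma\sigma\sqrt{2\ell}$. We show that

$$\sup_{\omega\in O}Z_\omega\ge(1-o(1))x\quad\text{w.h.p.}\tag{15}$$

The same proof applies to $-Z_\omega$. It combines a second moment bound with concentration, a device used by Frieze (1990).

**Step 1: Nearly uncorrelated frequencies.** By (5) and Parseval's identity, the covariance matrix of $(Z_\omega)_{\omega\in\mathcal F}$ has norm $O(d/n)=O(\nu\sqrt\ell)$. Each row thus has $O(\ell^3)$ entries exceeding $\nu/\ell$ in modulus. A greedy choice gives a set $\mathcal F_0\subset\mathcal F\cap O$ of $d^{1-o(1)}$ frequencies of type 1, with variances $\sigma^2+o(\nu)$ and pairwise covariances $o(\nu)$.

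**Step 2: Second moment.** Split $A=A'+A''$ and $Z_\omega=Z'_\omega+Z''_\omega$ according to Proposition 1(iii). Put $t=x/\sigma^2$. Then $t\ll1/\nu$, $tx=2\gamma^2\ell$ and $\|tA''\|_{op}=o(1)$. As in (13), for distinct $\omega,\omega'\in\mathcal F_0$,

$$\mathbb Ee^{tZ''_\omega}=d^{\gamma^2+o(1)},\qquad\mathbb Ee^{t(Z''_\omega+Z''_{\omega'})}=d^{2\gamma^2+o(1)}.$$

Under the law tilted by $e^{tZ''_\omega}$, the vector $\zeta$ is Gaussian with covariance $(I-2tA'')^{-1}$. Then $Z''_\omega$ has mean $(1+o(1))x$, and $Z'_\omega$ has mean $O(t\|A'\|_{HS}\|A''\|_{HS})=o(x)$. Both have variance $O(\nu)=o(x^2)$. So, for some $\delta\to0$, the event

$$E_\omega=\{|Z''_\omega-x|\le\delta x,\ |Z'_\omega|\le\delta x\}$$

has tilted probability tending to one. It follows that $\mathbb P(E_\omega)=d^{-\gamma^2+o(1)}$. Markov's inequality gives $\mathbb P(E_\omega\cap E_{\omega'})\le d^{-2\gamma^2+o(1)}$. Since $\gamma<1$, the second moment inequality yields

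$$\mathbb P\Big(\bigcup_{\omega\in\mathcal F_0}E_\omega\Big)\ge d^{-o(1)}.$$

**Step 3: Concentration.** Outside an event of probability at most $1/d$, Gaussian concentration gives

$$|A_\omega\zeta|\le\|A_\omega\|_{HS}+2\sqrt\ell\,\|A_\omega\|_{op}\ll\sqrt\nu\quad\text{for all }\omega\in\mathcal F_0.$$

The part of $\bigcup E_\omega$ on which this holds still has probability $d^{-o(1)}$. By Gaussian concentration again, $\zeta$ lies w.h.p. within a distance $z=o(\sqrt\ell)$ of that part. Moving by $z$ from it changes each $Z_\omega$ by $O(z\sqrt\nu+z^2\nu)=o(\rho)$. This proves (15).

**Step 4: Test vectors.** For $a\in[0,1)^2$, the vector $u^a_y=L^{-1}\phi((y+a)/L)\,e(\omega\cdot y)$ is supported in $D$. Averaging over $a$ gives

$$\int|u^a|^2da=1,\qquad\int(u^a)^*\Delta u^a\,da=Z_\omega,\qquad\int(u^a)^*\Sigma u^a\,da=\int|\widetilde\phi(t)|^2f(\omega+t/L)\,dt.$$

The last integral tends to $f(\omega)$ uniformly. Therefore

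$$\lambda_{\min}(\Delta)\le Z_\omega\le\lambda_{\max}(\Delta),\qquad\lambda_{\min}(\widehat\Sigma)\le f(\omega)+Z_\omega+o(1).$$

The ratio $x/(F\rho)$ can be made arbitrarily close to one. Applying (15) with both signs and $O=\{f<m+\varepsilon/2\}$ proves (i). Together with B.2, it also proves (ii) and (iii). ∎

### B.4 Proof of Corollary 1

If $d/d_n^*\to\theta\in(0,\infty)$, then $F\rho\to m\sqrt\theta$. For $\theta>1$, Theorem 1(i) gives a negative eigenvalue. For $\theta<\theta_f$, Theorem 1(ii) applies and gives $\lambda_{\min}(\widehat\Sigma)\to m(1-\sqrt\theta)>0$ in probability. The blocks are nested, so $\lambda_{\min}(\widehat\Sigma)$ is nonincreasing in $d$. This covers all smaller and all larger values of $d$. ∎

### B.5 Proof of Theorem 2

By B.4, $\|\widehat\Sigma^{-1}\|_{op}\ll1$ w.h.p. Write $|A|_p=(d^{-1}\operatorname{Tr}|A|^p)^{1/p}$. Let $T(h)$ be the Toeplitz matrix on $D$ with real symbol $h$, so that $\Sigma=T(f)$ and $\Delta=T(Z_0)$. Jensen's inequality gives $|T(h)|_p\le\|h\|_p$.

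Centered Gaussian quadratic forms satisfy $\mathbb EZ^4\ll(\operatorname{Var}Z)^2$. Using (5) at major frequencies and Proposition 1 elsewhere, we obtain

$$|\Delta|_4\le\|Z_0\|_4=O_{\mathbb P}(\sqrt\nu).\tag{16}$$

**Proof of Assertion (i).** Let $\Lambda$ and $\widehat\Lambda$ be the matrices of optimal and plug-in weights, with one column per target. With the index $0$ denoting restriction to $D_0$,

$$\widehat\Lambda-\Lambda=\widehat\Sigma_{00}^{-1}(\Delta_{0D}-\Delta_{00}\Lambda),\qquad\|\Lambda\|_{op}\le M/m.$$

The average excess risk is at most $Md^{-1}\|\widehat\Lambda-\Lambda\|_{HS}^2$. Uniformly in $D_0$, this is w.h.p. $O(|\Delta|_2^2)$, which is $O_{\mathbb P}(\nu)$.

**Proof of Assertion (ii).** For continuous real $h_1,h_2$,

$$|T(h_1)T(h_2)-T(h_1h_2)|_4\to0,\qquad|T(h_1)\Delta T(h_2)-T(h_1h_2Z_0)|_2=o_{\mathbb P}(\sqrt\nu).\tag{17}$$

Indeed, for trigonometric polynomials both differences have rank $O(L)$. The first has bounded operator norm. For the second, use (16) and $|A|_2\le(\operatorname{rank}A/d)^{1/4}|A|_4$. Uniform approximation gives the general case. Polynomial approximation on $[m,M]$ then shows that $|\Sigma^a-T(f^a)|_4\to0$ for every real $a$.

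Put $\Theta=\Sigma^{-1}$ and $B=\Theta\operatorname{diag}(\Theta)^{-1}$, and define $\widehat\Theta$ and $\widehat B$ likewise. By block inversion, column $s$ of $B$ is the unit vector at $s$ minus the Kriging weights from $D\setminus\{s\}$. The quantity to be estimated is therefore $\mathcal E=|\Sigma^{1/2}(\widehat B-B)|_2^2$. We have

$$\widehat\Theta-\Theta=-\Theta\Delta\Theta+\Theta\Delta\widehat\Theta\Delta\Theta,$$

and the last term is $O_{\mathbb P}(\nu)$ in $|\cdot|_2$ by (16). By (17), $\Theta\Delta\Theta=T(f^{-2}Z_0)+o_{\mathbb P}(\sqrt\nu)$. The diagonal entry $\int f^{-2}Z_0$ of this Toeplitz matrix has variance $O(1/n)=o(\nu)$ by (5). So $|\operatorname{diag}(\widehat\Theta-\Theta)|_2=o_{\mathbb P}(\sqrt\nu)$.

Both diagonals are w.h.p. bounded away from zero, and $\operatorname{diag}\Theta$ approaches $(\int f^{-1})I$ in $|\cdot|_4$. Applying (17) once more gives

$$\sqrt{\mathcal E}=|T(hZ_0)|_2+o_{\mathbb P}(\sqrt\nu),\qquad h=f^{-3/2}\Big/\int f^{-1}.$$

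It remains to show that $|T(hZ_0)|_2^2/\nu\to2F^2\int h^2$ in probability. By (16) we may take $h$ to be an even trigonometric polynomial, with coefficient sequence $p$. Then

$$|T(hZ_0)|_2^2=\sum_v\tau(v/L)\,(p*\xi)(v)^2,\qquad\tau(x)=(1-|x_1|)_+(1-|x_2|)_+,\qquad\int\tau=1.$$

Choose a real window $W$ supported in $[-1,1]^2$ with $\|W^2-\tau\|_\infty\le\varepsilon$. Replacing $\tau$ by $W^2$ costs $\varepsilon\,O_{\mathbb P}(\nu)$. Moving $W(\cdot/L)$ inside the convolution costs $O_{\mathbb P}(\nu/L)$. By Parseval's identity, what remains is

$$\int h(\omega)^2Z_\omega^2\,d\omega,\qquad Z_\omega=Z(W,\omega).$$

By (5), frequencies not of type 1 contribute $o(\nu)$ in expectation. By Proposition 1(i), the rest has mean $(2F^2\|W\|_2^2\int h^2+o(1))\nu$.

For two frequencies of type 1, the joint fourth cumulant is $O(\|A_\omega\|_{op}^2\|A_{\omega'}\|_{HS}^2)=O(\nu^3)$. Hence

$$\operatorname{Cov}(Z_\omega^2,Z_{\omega'}^2)=2\operatorname{Cov}(Z_\omega,Z_{\omega'})^2+O(\nu^3).$$

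By (5), the covariance matrix of $(\xi(v))_{|v|\ll L}$ has norm $O(1/n)$. Parseval's identity then gives

$$\int\operatorname{Cov}(Z_\omega,Z_{\omega'})^2\,d\omega'\ll\nu/n=o(\nu^2).$$

The integral over frequencies of type 1 thus has variance $o(\nu^2)$. Letting $\varepsilon\to0$, we conclude that $\mathcal E=(1+o_{\mathbb P}(1))\,2F^2\nu\int h^2$, which is the stated formula. ∎
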